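# EF Orientations with Minimum Charity: A Tight Envy Factor of Four for Additive Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

In a fair orientation, agents are the vertices of a multigraph, goods are its edges, and each edge goes to one of its endpoints. Kanellopoulos, Nemery, Pergaminelis, Sotiriou and Vasilakis [15] introduced the NP-hard problem of donating as few edges as possible so that the rest admit an envy-free (EF) orientation. We ask how much envy a polynomial-time algorithm must tolerate in order to donate no more than this minimum. For additive valuations, the answer is a factor of exactly 4, unless P = NP.

Our algorithm takes near-linear time and donates only edges that *every* EF partial orientation donates. It also gives each agent at least a quarter of her value in any EF partial orientation. These guarantees are attainable in polynomial time for monotone submodular valuations, and existentially for monotone subadditive ones. For any factor below 4, it is NP-hard to avoid donating a constant fraction of the $m$ edges, even if $m^\varepsilon$ donations suffice for exact EF. This holds on simple graphs with symmetric additive weights in $\{1,2,4\}$.

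More generally, for additive valuations and a benchmark with envy factor $\rho\ge1$, the threshold is $2\rho(\rho+1)$ with charity and $2\rho$ without it. If a good may have three endpoints, no constant factor suffices with charity, unless P = NP.

## 1 Introduction

Indivisible goods cannot always be divided without envy. Two common remedies are to allow a bounded amount of envy [17] and to leave some goods unallocated, that is, to donate them to *charity* [8, 10].

We study how these remedies interact in the graph model of Christodoulou, Fiat, Koutsoupias and Sgouritsa [11]. Here a good is an edge that only its two endpoints value, and an *orientation* gives it to one of them. Kanellopoulos et al. [15] defined the minimum-charity problem for envy-free (EF) orientations. They solved it in linear time for binary valuations, and in polynomial time for bounded treewidth and polynomially bounded weights.

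In general, it is NP-hard even to decide whether the minimum charity is zero [15, 16]. The number of donated edges therefore cannot be approximated within any factor, unless P = NP. This leaves open the possibility of approximating the other quantity:

> *How much envy must an efficient algorithm tolerate in order to donate no more than the best envy-free solution?*

It is not clear that any constant factor should suffice. Donating an edge removes a reason for envy, but it also removes value that an endpoint may have needed, which can force further donations. We determine the exact factor for additive valuations.

### 1.1 Related Work

**Allocations.** Lipton, Markakis, Mossel and Saberi [17] introduced the minimization of the envy ratio. Closest to our techniques is max-min allocation in which each good is valued by two agents. For that problem, Chakrabarty, Chuzhoy and Khanna [9] gave a $(2+\varepsilon)$-approximation, and Verschae and Wiese [20] gave a combinatorial 2-approximation. We use an orientation lemma from [9], its extension to subadditive valuations through Feige's token game [12], and the guarantee of [20]. These appear as Lemmas 2 and 12, with proofs for completeness.

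**Orientations.** EF orientations with binary valuations are studied in [18] for simple graphs and characterized in [15, 16] for multigraphs. Both [15] and [16] prove NP-hardness for weights in $\{1,2\}$. Their reductions encode a Boolean variable by one heavy edge, and we reuse that encoding. Li, Sun, Suzuki and Xing [16] also bound the subsidy needed for EF. EFX allocations exist in multigraphs with cancelable valuations [1], but the existence of EFX orientations is NP-hard to decide even for simple binary instances [6]. We know of no earlier multiplicative envy guarantee relative to the minimum charity of an orientation.

**Charity.** Most work on charity concerns EFX [8, 10]. For exact EF in the unrestricted model, even deciding whether a nonempty EF partial allocation exists is NP-hard [7]. When each agent receives at most one good, one can efficiently discard goods that no EF solution uses [2, 13]. Our pruning rule follows the same principle. In our setting, the goods that survive need not be allocatable together without envy.

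### 1.2 Our Contributions

Call a partial orientation *$\alpha$-EF* if no agent values another bundle at more than $\alpha$ times her own. Throughout, $\rho\ge1$ is the envy factor of the benchmark, and
$$\gamma=2\rho(\rho+1).$$
Exact envy-freeness corresponds to $\rho=1$ and $\gamma=4$.

In Section 3.1 we show that every multigraph with monotone subadditive valuations has a single $\gamma$-EF partial orientation that allocates every edge allocated by *some* $\rho$-EF partial orientation (Theorem 3). It therefore matches the optimum for all nonnegative donation costs at once. We compute it in near-linear time for additive valuations, and in polynomial time for submodular valuations given by value queries.

In Section 3.2 we show that $\gamma$ is optimal, already for simple symmetric additive instances. A graph with 19 vertices rules out a smaller constant in Theorem 3. We then use this example in a reduction from Label Cover. For any factor below $\gamma$, it is NP-hard even to come close to the optimal *number* of donations (Theorem 9). In Section 3.3 the same reduction rules out every constant factor when goods may have three endpoints.

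In Section 4 we consider complete orientations of multigraphs with additive valuations. There the threshold is $2\rho$ (Theorems 14 and 16), which gives a tight 2-approximation of the minimum envy factor. Thus, not knowing which edges to donate costs exactly an additional factor of $\rho+1$.

| Benchmark | Envy factor | Valuations | Running time |
|---|---|---|---|
| All $\rho$-EF partial orientations | $2\rho(\rho+1)$ | Additive | $O(n+m\log m)$ |
| All $\rho$-EF partial orientations | $2\rho(\rho+1)$ | Monotone submodular | Polynomial, with value queries |
| All $\rho$-EF partial orientations | $2\rho(\rho+1)$ | Monotone subadditive | Existence only |
| A complete $\rho$-EF orientation | $2\rho$ | Additive | Polynomial |

*Table 1: Positive results for multigraphs with $n$ vertices and $m$ edges. The output donates no edge that the benchmark allocates.*

| Benchmark | NP-hard envy factors | Conditions |
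|---|---|---|
| Minimum charity for $\rho$-EF | Below $2\rho(\rho+1)$ | Simple graphs, three weights |
| Minimum charity for EF | Every constant | Goods with up to three endpoints |
| A complete $\rho$-EF orientation | Below $2\rho$ | Simple graphs; reduction of [15, 16] |

*Table 2: Hardness results. All hold for symmetric additive valuations.*

## 2 Preliminaries

Graphs have no loops and may have parallel edges. We write $E_i$ for the edges incident to $i$, $E_{ij}$ for those joining $i$ and $j$, and $[s]=\{1,\dots,s\}$. We abbreviate $S\cup\{e\}$ and $S\setminus\{e\}$ by $S+e$ and $S-e$. The statement marked (★) is proved in the appendix.

### 2.1 Model and Problem Definitions

An instance consists of a multigraph $G=(V,E)$ with $n$ vertices and $m$ edges, and a valuation $v_i:2^E\to\mathbb Q_{\ge0}$ for each $i\in V$. Valuations are always monotone, with $v_i(\varnothing)=0$ and $v_i(S)=v_i(S\cap E_i)$. A valuation $v$ is

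- *additive* if $v(S)=\sum_{e\in S}v(e)$;
- *submodular* if $v(S\cup T)+v(S\cap T)\le v(S)+v(T)$;
- *subadditive* if $v(S\cup T)\le v(S)+v(T)$.

Each class is contained in the next. An instance is *simple* if no two vertices share more than one edge. An additive instance is *symmetric* if the endpoints of each edge agree on its value, which we then call its *weight*.

A *partial orientation* $X$ is a family of disjoint bundles $X_i\subseteq E_i$. Its set of *donated* edges is $D(X)=E\setminus\bigcup_iX_i$. It is *complete* if $D(X)=\varnothing$. Vertex $i$ *loses* an edge of $E_i$ if another vertex holds it. In particular, a donated edge is not lost.

For $\alpha\ge1$, we say that $X$ is *$\alpha$-EF* if
$$v_i(X_j)\le\alpha\, v_i(X_i)\qquad\text{for all }i,j\in V.$$
Let $\mathrm{ch}_\alpha$ be the minimum of $|D(X)|$ over all $\alpha$-EF partial orientations. It is well defined because donating everything is EF. The problem of [15] is to compute $\mathrm{ch}_1$. We study the following relaxation, for $\alpha\ge\rho\ge1$.

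> **$(\rho,\alpha)$-Minimum Charity**
>
> **Input:** A multigraph with valuations.
>
> **Task:** Find an $\alpha$-EF partial orientation that donates at most $\mathrm{ch}_\rho$ edges.

**Observation 1.** *In an $\alpha$-EF partial orientation, $v_i(e)\le\alpha v_i(X_i)$ for every edge $e$ that $i$ loses. For simple instances, this condition is also sufficient.*

In particular, a vertex that loses an edge of positive value must hold some edge. A leaf therefore never loses an edge of positive value.

The next lemma is known: see [9] for the additive case and [12] for the subadditive case.

**Lemma 2 (★).** *Suppose that the valuations are subadditive. Let $S\subseteq E$ and $S_i=S\cap E_i$. There is an orientation $Z$ of all edges of $S$ such that*
$$v_i(Z_i)\ge\tfrac12\min_{g\in S_i}v_i(S_i-g)\qquad\text{whenever }S_i\ne\varnothing.$$
*It can be found with $O(n+m\log m)$ operations for additive valuations, and in polynomial time with value queries for submodular valuations.*

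## 3 Orientations with Charity

### 3.1 An Algorithm for Multigraphs

We keep, for each vertex, a set of edges that it might still receive. We remove an edge from this set when the other endpoint could not tolerate losing it, even after receiving everything else available to it. When no removal is possible, all edges that are still available can be oriented together with bounded envy.

**Theorem 3.** *Let $\rho\ge1$ be rational. Every multigraph with monotone subadditive valuations has a $\gamma$-EF partial orientation $Y$ such that, for every $\rho$-EF partial orientation $X$,*
$$D(Y)\subseteq D(X)\qquad\text{and}\qquad v_i(Y_i)\ge\frac{v_i(X_i)}{2(\rho+1)}\quad\text{for all }i\in V.$$
*It can be found with $O(n+m\log m)$ operations for additive valuations, and in polynomial time with value queries for submodular valuations.*

*Proof.* Initially let $A_i=E_i$ for every $i$. Apply the following rule for as long as possible.

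> **Pruning rule.** If $e\in E_{ij}\cap A_j$ and $v_i(e)>\rho\,v_i(A_i-e)$, remove $e$ from $A_j$.

**Claim 4.** *At all times, every $\rho$-EF partial orientation $X$ satisfies $X_i\subseteq A_i$ for all $i$.*

*Proof of the claim.* This holds initially. Suppose that it holds just before $e\in E_{ij}$ is removed from $A_j$. If $e\in X_j$, then $X_i\subseteq A_i-e$, and so $v_i(e)>\rho v_i(X_i)$. This contradicts Observation 1. ◁

From now on, $A_i$ denotes the final set, and $a_i=v_i(A_i)$. Since the rule no longer applies,
$$v_i(e)\le\rho\,v_i(A_i-e)\le\rho a_i\qquad\text{for all }e\in E_{ij}\cap A_j.\tag{1}$$
Call an edge $e\in E_{ij}$

- *shared* if it lies in both $A_i$ and $A_j$;
- *reserved for $i$* if it lies in $A_i$ but not in $A_j$;
- *dead* if it lies in neither.

Call a vertex *settled* if some edge is reserved for it.

Suppose that $e\in E_{ij}$ is reserved for $i$. When $e$ was removed from $A_j$, we had $v_i(e)>\rho v_i(A_i-e)$. This inequality still holds, because $A_i$ has only shrunk. Hence no second edge $e'$ is reserved for $i$, since that would give $v_i(e)>v_i(e')>v_i(e)$. Moreover, subadditivity gives
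$$a_i\le v_i(e)+v_i(A_i-e)\le2v_i(e).\tag{2}$$

**The orientation.** Donate the dead edges, and give each reserved edge to the vertex for which it is reserved. Orient the shared edges by Lemma 2. Finally, reorient every shared edge with exactly one settled endpoint towards its unsettled endpoint. Call the result $Y$. By Claim 4, every $\rho$-EF partial orientation donates all dead edges, which proves the assertion about $D(Y)$.

**Settled vertices.** Let $i$ be settled. By (2), $v_i(Y_i)\ge a_i/2$. For $j\neq i$, the set $Y_j\cap E_i$ consists of a subset of $A_i$ and at most one edge reserved for $j$. By (1),
$$v_i(Y_j)\le a_i+\rho a_i\le2(\rho+1)v_i(Y_i)\le\gamma v_i(Y_i).$$

**Unsettled vertices.** Let $i$ be unsettled. Then $A_i$ is exactly the set of shared edges at $i$. For every $g\in A_i$, subadditivity and (1) give
$$a_i\le v_i(g)+v_i(A_i-g)\le(\rho+1)v_i(A_i-g).$$
The reorientation takes nothing from $i$, so Lemma 2 yields
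$$v_i(Y_i)\ge\frac{a_i}{2(\rho+1)}.\tag{3}$$
This also holds if $A_i=\varnothing$.

Now let $j\ne i$. If $j$ is unsettled, then $Y_j\cap E_i\subseteq A_i$. If $j$ is settled, then $Y_j\cap E_i$ contains at most the edge reserved for $j$. In both cases $v_i(Y_j)\le\rho a_i$, which is at most $\gamma v_i(Y_i)$ by (3).

Thus $Y$ is $\gamma$-EF, and (3) holds for every vertex. Claim 4 gives $v_i(X_i)\le a_i$ for every $\rho$-EF partial orientation $X$, which proves the value guarantee.

**Running time.** The rule is applied at most $2m$ times and needs only value queries. For additive valuations, maintain $v_i(A_i)$ and two max-heaps at each vertex $i$. The heaps store the edges of $E_i$ still available to their other endpoint, separated according to whether they lie in $A_i$. The test for an edge in $A_i$ is $(1+\rho)v_i(e)>\rho v_i(A_i)$. The test for an edge outside $A_i$ is $v_i(e)>\rho v_i(A_i)$. It therefore suffices to inspect the top of each heap. A removal causes $O(1)$ heap operations, and only the two endpoints need to be inspected again. Lemma 2 accounts for the remaining work. ∎

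**Corollary 5.** *For additive valuations, $(1,4)$-Minimum Charity can be solved with $O(n+m\log m)$ operations.*

### 3.2 Hardness Results

All instances in this subsection are simple, symmetric and additive. Our lower bounds use a gadget with several distinguished vertices. Any one of them can be made to tolerate the loss of a heavy edge, but they cannot all do so at once, even with the larger envy factor.

A *$(\rho,\alpha)$-selector* is such an instance, together with distinct *output* vertices $o_1,\dots,o_s$ and a rational number $B>\alpha$, satisfying the following two properties.

- **(S1)** For each $t\in[s]$, some $\rho$-EF partial orientation $X$ has $\rho\,v_{o_t}(X_{o_t})\ge B$.
- **(S2)** Every $\alpha$-EF partial orientation $X$ has $\alpha\,v_{o_t}(X_{o_t})<B$ for some $t\in[s]$.

**Lemma 6.** *For every rational $\rho\ge1$, there is a graph with 13 vertices, six outputs and weights in $\{1,2\rho\}$ that is a $(\rho,\alpha)$-selector with $B=\gamma$ for all $\alpha\in[\rho,\gamma)$.*

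*Proof.* Consider the unsatisfiable formula with clauses
$$c_1=x\vee y,\qquad c_2=x\vee\bar y,\qquad c_3=\bar x\vee z,\qquad c_4=\bar x\vee\bar z.$$
Create a vertex for each literal and each clause. Join complementary literals by a *heavy* edge of weight $2\rho$, and join each clause to its two literals. Add a triangle on three new vertices, and join one of them, $h$, to $y,\bar y,z,\bar z$. All edges other than the heavy ones have weight 1.

The outputs are the six literals. Each has one heavy edge and two unit edges.

**(S1).** Since $\rho(2\rho+2)=\gamma$, it suffices to give a prescribed literal $\ell$ all three of its edges. Orient the triangle cyclically, and give the four other edges at $h$ to the literals. Give $\ell$ its heavy edge, and continue as follows.

- If $\ell\in\{x,\bar x\}$, give $x$ and $\bar x$ their unit edges. Give each clause its other edge, and donate the two remaining heavy edges.
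- If $\ell\in\{y,\bar y\}$, give $y$ and $\bar y$ their edges to $c_1,c_2$. Give $c_1,c_2$ their edges to $x$, and give $x$ its heavy edge. Give $\bar x$ its unit edges, and give $c_3,c_4$ their edges to $z,\bar z$. Donate $\{z,\bar z\}$.
- The case $\ell\in\{z,\bar z\}$ is symmetric to the previous one.

In each case every vertex has value at least 1, and every vertex that loses a heavy edge has value 2. By Observation 1, the partial orientation is $\rho$-EF.

**(S2).** Suppose that $X$ is $\alpha$-EF and $\alpha v_\ell(X_\ell)\ge\gamma$ for all six literals. Then every literal has value greater than 1. A literal that does not hold its heavy edge must therefore hold both of its unit edges.

For each variable, choose a literal that does not hold the heavy edge, and declare it false. Some clause has two false literals. That clause vertex loses both of its edges, contradicting Observation 1. ∎

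**Corollary 7.** *For every rational $\rho\ge1$, the envy factor $\gamma$ in Theorem 3 is optimal regardless of running time, even for simple symmetric additive instances with 19 vertices.*

*Proof.* Attach a leaf to each output by an edge of weight $\gamma$. By (S1), each new edge is allocated in some $\rho$-EF partial orientation. An $\alpha$-EF partial orientation that allocates all six must give them to the leaves. Its restriction to the selector is then $\alpha$-EF, and every output has value at least $\gamma/\alpha$. For $\rho\le\alpha<\gamma$, this contradicts (S2). ∎

Corollary 7 does not yet limit algorithms for Minimum Charity, which only have to match the number of donated edges. To do that, we use selectors to choose labels in a constraint satisfaction problem.

A *Label Cover* instance consists of a bipartite graph with a nonempty edge set $F$, an alphabet $\Sigma$, and a map $\pi_f:\Sigma\to\Sigma$ for each edge $f=(u,u')$. A labeling $\lambda$ *satisfies* $f$ if $\pi_f(\lambda(u))=\lambda(u')$. We use the following consequence of the PCP theorem [3] and parallel repetition [19].

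> For every $\eta>0$, there is a finite alphabet $\Sigma$ for which it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies at most $\eta|F|$ edges.

As is standard in hardness proofs for promise problems (see, e.g., [4]), we will decode a relaxed solution into short lists of labels.

**Lemma 8.** *Suppose that a $(\rho,\alpha)$-selector with $s$ outputs exists. There is $\delta>0$, depending only on $s$, such that for every fixed $\varepsilon\in(0,1)$ it is NP-hard to distinguish*
$$\mathrm{ch}_\rho\le m^\varepsilon\qquad\text{from}\qquad\mathrm{ch}_\alpha\ge\delta m.$$
*The hard instances are simple, symmetric and additive. They use only the weights of the selector, $1$ and $B$.*

*Proof.* Take a Label Cover instance with $\eta=1/(2s^2)$. We may assume $|\Sigma|\ge s$, since a random labeling satisfies a $1/|\Sigma|$ fraction of the edges in expectation.

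**Construction.** For each Label Cover vertex $u$ and each $s$-element set $T\subseteq\Sigma$, create a copy of the selector, and name its outputs by the elements of $T$. Let $O(u)$ be the set of all outputs in the copies for $u$. Let $O(u,a)\subseteq O(u)$ consist of those named $a$.

For $f=(u,u')$, call a set $Q\subseteq O(u)\cup O(u')$ an *$f$-test* if
$$Q\cap\bigl(O(u,a)\cup O(u',\pi_f(a))\bigr)\ne\varnothing\qquad\text{for every }a\in\Sigma.$$
The number of $f$-tests is at least one and at most a constant $K$ depending only on $s$. For each $f$ and each $f$-test $Q$, add:

- a *test vertex* $q$;
- for each $o\in Q$, a new *connector* $c$, an edge $\{o,c\}$ of weight $B$, and an edge $\{c,q\}$ of weight 1;
- $L$ leaves, joined to $q$ by *leaf edges* of weight 1.

Let $N$ be the number of edges other than leaf edges, and set $L=N^{\lceil1/\varepsilon\rceil}$. The construction takes polynomial time, and
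$$N\le L\le m\le N+LK|F|\le2LK|F|.$$
Increasing $L$ to a constant if necessary, we also have $m^\varepsilon<\delta m$ for $\delta=1/(4K)$.

**Completeness.** Suppose that $\lambda$ satisfies all edges. In each copy for $u$ that has an output named $\lambda(u)$, use the partial orientation that (S1) provides for this output.

Consider a test vertex $q$, belonging to $f=(u,u')$ and $Q$. Since $Q$ is an $f$-test, it contains an output $o\in O(u,\lambda(u))\cup O(u',\lambda(u'))$. Let $c$ be the connector between $o$ and $q$. Give $\{o,c\}$ to $c$, give $\{c,q\}$ to $q$, and give the leaf edges at $q$ to the leaves. After doing this for every test vertex, donate all edges that remain unoriented.

We check the condition of Observation 1. By (S1), it holds for the edges inside the selectors and for the edges of weight $B$ lost by the chosen outputs. A chosen connector holds weight $B>1$ and loses weight 1. A test vertex holds weight 1 and loses only unit edges. Leaves and all other connectors lose nothing. Hence the partial orientation is $\rho$-EF, and $\mathrm{ch}_\rho\le N\le m^\varepsilon$.

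**Soundness.** Suppose that every labeling satisfies at most $\eta|F|$ edges, and let $X$ be $\alpha$-EF. No connector loses its edge of weight $B$, because it would be left with value at most 1 and $B>\alpha$. The vertices of a selector therefore hold only edges of that selector. Consequently, the restriction of $X$ to each selector is $\alpha$-EF.

Call an output $o$ *active* if $\alpha v_o(X_o)\ge B$, and define
$$\Lambda(u)=\{a\in\Sigma:\text{every output in }O(u,a)\text{ is active}\}.$$
Then $|\Lambda(u)|<s$. Otherwise, the copy indexed by an $s$-element subset of $\Lambda(u)$ would violate (S2).

Call $f\in F$ *served* if each of its test vertices has at least one allocated leaf edge. Let $q$ be a test vertex of a served edge $f=(u,u')$. We apply Observation 1 repeatedly. Every allocated leaf edge is held by its leaf, so $q$ must hold an edge $\{c,q\}$ to a connector. That connector must then hold its other edge $\{o,c\}$, and so $o$ is active.

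Thus every $f$-test contains an active output. In particular, the set of all inactive outputs in $O(u)\cup O(u')$ is not an $f$-test. By definition, this means that some $a\in\Lambda(u)$ has $\pi_f(a)\in\Lambda(u')$.

Choose each label $\lambda(u)$ independently and uniformly from $\Lambda(u)$, or arbitrarily if this list is empty. Every served edge is satisfied with probability at least $1/s^2$. Hence at most $s^2\eta|F|=|F|/2$ edges are served. Each remaining edge of $F$ has a test vertex whose $L$ leaf edges are all donated. Therefore
$$|D(X)|\ge\frac{L|F|}2\ge\frac m{4K}=\delta m.\qquad∎$$

Combining Lemmas 6 and 8 gives our main hardness result.

**Theorem 9.** *There is an absolute constant $\delta>0$ with the following property. Fix a rational $\rho\ge1$, a factor $\alpha\in[\rho,\gamma)$ and $\varepsilon\in(0,1)$. It is NP-hard to distinguish $\mathrm{ch}_\rho\le m^\varepsilon$ from $\mathrm{ch}_\alpha\ge\delta m$, even for simple symmetric additive instances with weights in $\{1,2\rho,\gamma\}$.*

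For fixed $\alpha\ge\rho$ and additive valuations, $(\rho,\alpha)$-Minimum Charity is thus solvable in polynomial time if $\alpha\ge2\rho(\rho+1)$, and NP-hard otherwise. For $\rho=1$, the hard instances have weights in $\{1,2,4\}$.

### 3.3 From Graphs to Hypergraphs

Now let each good be a hyperedge with two or three endpoints, to be given to one of them or donated. As before, an instance is simple if any two vertices share at most one good. Observation 1, the definition of a selector and the proof of Lemma 8 apply without change.

**Theorem 10.** *For every fixed $\alpha\ge1$, there is $\delta>0$ such that, for every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish $\mathrm{ch}_1\le m^\varepsilon$ from $\mathrm{ch}_\alpha\ge\delta m$ in simple symmetric additive instances whose goods have at most three endpoints.*

*Proof.* By Lemma 8, it suffices to construct a $(1,\alpha)$-selector. Choose an integer $s>2\alpha$ and set $B=s$. All goods in the selector have weight 1.

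Create outputs $o_1,\dots,o_s$ and a triangle, and join one vertex $h$ of the triangle to every output. Then add $s$ copies of the following *chain*. A chain has new vertices $p_1,\dots,p_{s-1}$ and new goods $g_1,\dots,g_s$. The endpoints of $g_t$ are $o_t,p_{t-1},p_t$, omitting $p_0$ and $p_s$. The resulting instance is simple.

For (S1), fix $t$. Orient the triangle cyclically, and give every output its edge to $h$. In every chain, give $g_t$ to $o_t$, give $g_r$ to $p_r$ for $r<t$, and give $g_{r+1}$ to $p_r$ for $r\ge t$. Every vertex holds a good, so the orientation is EF. The value of $o_t$ is $s+1\ge B$.

For (S2), suppose that an $\alpha$-EF partial orientation gives two goods $g_t,g_{t'}$ of one chain to outputs, where $t<t'$. Since $p_t$ loses $g_t$, it must hold $g_{t+1}$. Repeating this argument along the chain shows that $p_{t'-1}$ holds $g_{t'}$, a contradiction. Each chain therefore gives at most one good to the outputs. Together with the edges to $h$, the outputs hold at most $2s$ goods. Some output has value at most 2, and $2\alpha<B$. ∎

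**Remark 11.** Corollary 5 has no analogue for EFX either, even on graphs, unless P = NP. Call $X$ *$\alpha$-EFX* if $v_i(X_j-g)\le\alpha v_i(X_i)$ for all $i\ne j$ and $g\in X_j$. In a simple additive instance with weights in $\{0,1\}$, the left side is 0 or 1 and $v_i(X_i)$ is an integer. Hence $\alpha$-EFX coincides with EFX for every $\alpha\ge1$. Deciding whether such an instance has a complete EFX orientation is NP-hard [6].

## 4 Complete Orientations

Throughout this section, valuations are additive. Let $\mu_i$ be the largest value of a single edge to $i$, with $\mu_i=0$ if $i$ is isolated. In a complete orientation, $i$ either holds or loses that edge. Every complete $\rho$-EF orientation $X$ therefore satisfies
$$v_i(X_i)\ge\mu_i/\rho\qquad\text{for all }i.\tag{4}$$

### 4.1 An Algorithm for Multigraphs

For simple graphs, (4) is also sufficient, and the factor $2\rho$ follows from the next lemma. It is the guarantee of Verschae and Wiese [20], stated with individual demands.

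**Lemma 12.** *Suppose that a graph with additive valuations $w_i$ has a complete orientation in which each $i$ receives value at least a given demand $d_i\in\mathbb Q$. Then a complete orientation in which each $i$ receives at least $d_i/2$ can be found in polynomial time.*

*Proof.* Start with $A_i=E_i$. While some $e\in E_{ij}$ lies in both $A_i$ and $A_j$ and satisfies $w_i(A_i-e)<d_i$, remove it from $A_j$. As in Claim 4, the promised orientation gives each $i$ a subset of $A_i$. Hence $w_i(A_i)\ge d_i$ throughout.

At the end, write $A_i=F_i\cup S_i$, where $F_i$ contains the edges available only to $i$ and $S_i$ contains the rest. Give $F_i$ to $i$, and orient all other edges by Lemma 2. If $S_i=\varnothing$, then $i$ receives at least $d_i$. Otherwise, for some $g\in S_i$, it receives at least
$$w_i(F_i)+\tfrac12w_i(S_i-g)\ge\tfrac12w_i(A_i-g)\ge d_i/2.\qquad∎$$

In a multigraph, (4) is not sufficient, because one neighbor may collect many parallel edges. We handle this by replacing all ways of dividing $E_{ij}$ with just two. A *split* is a complete orientation of $E_{ij}$.

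**Lemma 13.** *Let $i,j$ be adjacent, and put $t_k=v_k(E_{ij})$ for $k\in\{i,j\}$. In polynomial time, one can find numbers $\ell_k\in[0,t_k/2]$ and two splits, one* favoring *each endpoint, such that:*

- *(a) the split favoring $i$ gives $i$ at least $t_i-\ell_i$ and gives $j$ at least $\ell_j$, and symmetrically for the split favoring $j$;*
- *(b) $t_k-\ell_k\le\max\{2\ell_k,\mu_k\}$ for $k\in\{i,j\}$;*
- *(c) no split gives both $i$ more than $2\ell_i$ and $j$ more than $2\ell_j$.*

*Proof.* Consider the knapsack problem of maximizing $v_j(S)$ over sets $S\subseteq E_{ij}$ with $v_i(S)\le t_i/2$. Compute a feasible $S$ with at least $3/4$ of the optimal value, which takes polynomial time [14].

If $v_j(S)\ge t_j/2$, let both splits give $S$ to $j$ and the rest to $i$, and set $\ell_k=t_k/2$. All three properties hold.

Otherwise, the optimum is less than $2t_j/3$. In particular,
$$\text{no split gives each }k\in\{i,j\}\text{ more than }2t_k/3.\tag{5}$$
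For each $k\in\{i,j\}$, sort $E_{ij}$ by nonincreasing value to $k$. Partition it into the shortest prefix of value at least $t_k/3$ and the remainder. Either both parts are worth at least $t_k/3$ to $k$, or the prefix is a single edge $e_k$ worth more than $2t_k/3$.

We now have two partitions of $E_{ij}$. Let $\ell_k$ be the maximum, over these two partitions, of $k$'s value for her less valuable part. Then $\ell_k\le t_k/2$, and
$$\ell_k\ge t_k/3,\qquad\text{or}\qquad v_k(e_k)>2t_k/3\ \text{ and }\ \ell_k\ge t_k-v_k(e_k).\tag{6}$$

To favor $i$, take the partition attaining $\ell_j$ and let $i$ choose her preferred part. Then $j$ receives at least $\ell_j$. The part that $i$ rejects is worth at most $\ell_i$ to her, so she receives at least $t_i-\ell_i$. This proves (a).

Property (b) follows directly from (6). For (c), note that a set worth more than $2\ell_k$ to $k$ is worth more than $2t_k/3$ to her. This is immediate in the first case of (6), and in the second case the set must contain $e_k$. Now apply (5). ∎

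**Theorem 14.** *Given a multigraph with additive valuations and a rational $\rho\ge1$, one can find a complete $2\rho$-EF orientation in polynomial time, provided that a complete $\rho$-EF orientation exists.*

*Proof.* Apply Lemma 13 to every adjacent pair. Write $t_i^j$ and $\ell_i^j$ for the numbers of $i$ in the pair $\{i,j\}$. Let $H$ be the underlying simple graph of $G$, with valuations and demands
$$w_i(\{i,j\})=t_i^j-2\ell_i^j\ge0,\qquad d_i=\frac{\mu_i}\rho-2\sum_j\ell_i^j.$$
All sums range over the neighbors of $i$.

We first show that these demands can be met. Let $X$ be a complete $\rho$-EF orientation of $G$. Orient $\{i,j\}$ towards $i$ whenever $v_i(X_i\cap E_{ij})>2\ell_i^j$. By (c), this never assigns an edge to both endpoints. Orient the other edges of $H$ arbitrarily, and call the result $X'$. By (4),
$$\frac{\mu_i}\rho\le v_i(X_i)\le2\sum_j\ell_i^j+w_i(X'_i),$$
and so $w_i(X'_i)\ge d_i$.

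Lemma 12 therefore finds a complete orientation $Z$ of $H$ with $w_i(Z_i)\ge d_i/2$ for all $i$. In each pair, use the split favoring the endpoint that receives the edge of $H$. Call the resulting orientation $Y$. By (a),
$$v_i(Y_i)\ge\sum_j\ell_i^j+w_i(Z_i)\ge\frac{\mu_i}{2\rho}.$$
Moreover, $i$ receives at least $\ell_i^j$ from $E_{ij}$ under either split. Hence (b) gives
$$v_i(Y_j)\le t_i^j-\ell_i^j\le\max\{2\ell_i^j,\mu_i\}\le2\rho\,v_i(Y_i).\qquad∎$$

**Corollary 15.** *For multigraphs with additive valuations, the following hold.*

1. *Let $\rho^*\ge1$ be the smallest envy factor of a complete orientation. If $\rho^*$ is finite, a complete $2\rho^*$-EF orientation can be found in polynomial time.*
2. *If $\mathrm{ch}_\rho\le k$, a $2\rho$-EF partial orientation donating at most $k$ edges can be found in time $(m+1)^k$ times a polynomial in the input size.*

*Proof.* For the first statement, scale the values to integers and let $M=\max\{1,\max_iv_i(E)\}$. Every finite envy factor is a fraction with numerator and denominator at most $M$. Run binary search on $[1,M]$, applying Theorem 14 at the midpoint $\rho$. Lower the upper end if the output is a complete $2\rho$-EF orientation, and raise the lower end otherwise. The algorithm succeeds at $M$, and the lower end never exceeds $\rho^*$. Once the interval is shorter than $1/(2M^2)$, we have an orientation with envy factor below $2\rho^*+1/M^2$. By the bound on denominators, this factor is at most $2\rho^*$.

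For the second statement, try every set of at most $k$ donated edges, apply Theorem 14 to the remaining graph, and check the output. ∎

### 4.2 Hardness Results

The matching lower bound is the reduction of [15, 16] with one weight changed.

**Theorem 16.** *Fix a rational $\rho\ge1$ and $\alpha\in[\rho,2\rho)$. It is NP-hard to distinguish instances with a complete $\rho$-EF orientation from instances with no complete $\alpha$-EF orientation. This holds for simple symmetric additive instances with weights in $\{1,2\rho\}$.*

*Proof.* Satisfiability is NP-complete for formulas with three distinct literals per clause in which every literal occurs exactly twice [5]. Create a vertex for each literal and each clause. Join complementary literals by a heavy edge of weight $2\rho$, and join each clause to its literals by unit edges.

Given a satisfying assignment, give each heavy edge to its true literal. Give the unit edges of true literals to the clauses, and let false literals keep their unit edges. This is $\rho$-EF by Observation 1.

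Conversely, take a complete $\alpha$-EF orientation, and declare a literal true if it holds its heavy edge. A false literal has value at least $2\rho/\alpha>1$, so it holds both of its unit edges. Every clause must hold an edge, and is therefore adjacent to a true literal. ∎

## 5 Conclusion

For multigraphs with additive valuations, and assuming P ≠ NP, an efficient algorithm needs an envy factor of exactly 4 to match the minimum charity of EF orientations. If the edges to donate are known in advance, the factor is exactly 2. The factor 4 also suffices to allocate, all at once, every edge that some EF partial orientation allocates.

One open question concerns the charity $k$ as a parameter. Corollary 15 achieves factor 2 in polynomial time for every fixed $k$, whereas our reduction donates an unbounded number of edges. What is the best factor achievable by an algorithm that is fixed-parameter tractable in $k$?

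Two further questions concern more general valuations. For subadditive valuations, Theorem 3 is only an existence result. Can it be made efficient under a suitable oracle model? For complete orientations of multigraphs with submodular valuations and $\rho=1$, our results place the threshold between 2 and 4. What is its exact value?

## A Proof of Lemma 2

Place a token on a vertex. If the holder has an unoriented incident edge of $S$, it *picks* one, receives it, and passes the token to the other endpoint. Otherwise, move the token to any vertex that has such an edge. Stop when all of $S$ is oriented.

Fix a vertex $i$ with $S_i\ne\varnothing$, and write $v=v_i$. Whenever $i$ loses an edge, it immediately gets the token. Hence it loses at most one edge before first holding the token. After each pick, it loses at most one edge before its next pick or the end of the process.

Let $R_0$ be the set of unoriented edges of $S_i$ when $i$ first holds the token. Then $R_0\supseteq S_i-g$ for some $g\in S_i$. It suffices to give $i$ a strategy that secures $v(R_0)/2$, whatever the other vertices do.

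**Additive and submodular valuations.** List $R_0$ as $e_1,\dots,e_r$, and define an additive function by
$$w(e_t)=v(\{e_1,\dots,e_t\})-v(\{e_1,\dots,e_{t-1}\}).$$
Then $w\ge0$ and $w(R_0)=v(R_0)$. Submodularity gives $w(P)\le v(P)$ for every $P\subseteq R_0$.

Let $i$ always pick a remaining edge of largest $w$-value. Charge each edge of $R_0$ that it loses to its preceding pick. Each pick is charged at most once, by an edge of no larger $w$-value. Thus
$$v(Z_i)\ge w(Z_i)\ge v(R_0)/2.$$
This strategy uses polynomially many value queries. For additive valuations, sorting the incidence lists and running the process takes $O(n+m\log m)$ operations.

**Subadditive valuations.** For disjoint $P,R\subseteq R_0$, set $\Phi(P,\varnothing)=\Psi(P,\varnothing)=v(P)$. For $R\neq\varnothing$, set
$$\Phi(P,R)=\max_{e\in R}\Psi(P+e,R-e),\qquad\Psi(P,R)=\min_{e\in R}\Phi(P,R-e).$$
These are the values that a player holding $P$ can secure when picking from $R$ alternately with an opponent. The player moves first in $\Phi$ and second in $\Psi$.

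We show by induction on $|R|$ that, for all $e\in R$,
$$\Phi(P,R)\le\Phi(P+e,R-e),\qquad\Psi(P,R)\le\Psi(P+e,R-e).\tag{7}$$
For $|R|=1$, this follows from monotonicity. For $|R|\ge2$, the induction hypothesis gives
$$\Psi(P+e,R-e)=\min_{g\in R-e}\Phi(P+e,R-e-g)\ge\min_{g\in R-e}\Phi(P,R-g)\ge\Psi(P,R).$$
Also, for every $g\in R-e$, both $\Psi(P+g,R-g)$ and $\Psi(P+e,R-e)$ are at most $\Psi(P+e+g,R-e-g)$ by induction. This quantity is at most $\Phi(P+e,R-e)$. Every term in the maximum defining $\Phi(P,R)$ is therefore at most $\Phi(P+e,R-e)$, which completes the proof of (7). The second inequality in (7) implies $\Psi\le\Phi$.

Now let two players with valuation $v$ pick alternately from $R_0$, each always making a move that minimizes the other's game value. The first ends with value at most $\Phi(\varnothing,R_0)$, and the second with value at most $\Psi(\varnothing,R_0)$. Their bundles partition $R_0$, so subadditivity gives
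$$v(R_0)\le\Phi(\varnothing,R_0)+\Psi(\varnothing,R_0)\le2\Phi(\varnothing,R_0).$$

In the token process, let $P$ be the current bundle of $i$ and $R$ its remaining edges. Let $i$ always pick an edge attaining the maximum in $\Phi(P,R)$. After the pick, the new value of $\Psi$ equals the old value of $\Phi$. If $i$ then loses one edge, the resulting value of $\Phi$ is at least as large, by the definition of $\Psi$. If it loses none, the same follows from $\Psi\le\Phi$. Hence $\Phi$ never decreases from one pick to the next, or from the last pick to the end of the process. We conclude that
$$v(Z_i)\ge\Phi(\varnothing,R_0)\ge v(R_0)/2.\qquad∎$$
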